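\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{res}
\newcommand{\Ao}{\mathcal{A}_0}
\newcommand{\Do}{\mathcal{D}_0}

\title{A Weyl law for the residual vibration of mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward control of a flexible system is often based on the mass, velocity, and compliance terms of its transfer function. The modes ignored by these terms keep vibrating after a manoeuvre. This paper studies how small one actuator can make that vibration in a long time $T$. The number of natural frequencies below $r$ is assumed to be asymptotic to $cr^\nu$ with $\nu>1$, as for membranes and elastic solids. The damping is assumed to be of lower order, which allows viscous and boundary dampers but excludes Kelvin--Voigt damping. A residual $\exp(-\kappa' T^{\nu/(\nu-1)})$ is shown to be attainable for every $\kappa'$ below an explicit constant $\kappa(c,\nu)$, with forces of the order that a rigid body needs. If the poles obey Weyl's law with a power remainder, and their gaps and excitation have polynomial lower bounds, then no input of any size improves $\kappa$. A least squares method that finds the compliance from an exact simulation at the same rate is also obtained.
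\end{abstract}

\noindent
{\bf Keywords}: Residual vibration, Compliance, Feedforward control, Weyl's law, Entire functions.

\noindent
{\bf AMS subject classification.} 93C20, 93B05, 93B11, 35P20, 30D15.

\section{Introduction}
\label{sec:1}

A positioning system has to accelerate, reach a scanning speed, or move to a new position in a short time, and it should not vibrate afterwards. The input is usually designed from the mass, velocity, and compliance terms of the transfer function at zero, see e.g.\ \cite{KHZ}. Zwart, Veldman, and Sharifi \cite{ZVS} characterized these terms in the time domain. They are the coefficients of a quadratic polynomial which the step response approaches, provided that the transient decays. This raises the question of how soon a system can be made to follow its three-term model. Waiting for the transient gives at best the exponential rate of the slowest excited mode, and without damping it gives nothing.

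The transient can be reduced by shaping the step. Classical windows \cite{Dolph} use only the lowest natural frequency and leave a residual that is exponentially small in the duration $T$. Input shapers \cite{SS} cancel finitely many modes. All modes can be cancelled if the frequencies have a finite Beurling--Malliavin density. In this way Haraux and Jaffard \cite{HJ} found that the critical time for an undamped plate is half its area, and D\'ager and Zuazua \cite{DZ} found the critical time for networks of strings. The frequencies of a membrane or a solid are in general too dense for this, see \cite{AI} for the resulting lack of controllability. Some vibration then remains for every $T$, and its optimal size appears not to have been determined, even without damping.

In this paper it is shown that the role of the critical time is taken over by an asymptotic law. Suppose that there are asymptotically $cr^\nu$ natural frequencies below $r$, with $\nu>1$, and put
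\begin{equation}
\label{eq:kappa}
 \nu'=\frac{\nu}{\nu-1},\qquad
 a=2c\sqrt{\pi}\,\frac{\Gamma(1+\frac\nu2)}{\Gamma(\frac{1+\nu}{2})},\qquad
 \kappa=\frac{\nu-1}{2\nu}\,(2a)^{-1/(\nu-1)} .
\end{equation}
The law states that the least residual that one actuator can leave is
\begin{equation}
\label{eq:law}
 \exp\bigl(-(\kappa+o(1))\,T^{\nu'}\bigr),\qquad T\to\infty .
\end{equation}
The upper bound is proved for every such system whose damping is of lower order, in the sense of (D) below. The damping need not be small or proportional, and the modes need not form a basis. The lower bound is proved under an additional nondegeneracy condition (N), which cannot simply be omitted, and it holds for inputs of any size. Under these conditions the damping, the shape of the body, and the position of the actuator do not affect the constant. For a membrane of area $|\Omega|$ and wave speed $v$ the exponent is $\pi v^2T^2/(8|\Omega|)$, and for a solid it is proportional to $T^{3/2}|\Omega|^{-1/2}$. Strings, beams, and plates, which are the examples in \cite{ZVS}, have $\nu\le1$ and are not considered here.

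The constant comes from an equilibrium problem with an upper constraint. Such problems were introduced for discrete orthogonal polynomials by Rakhmanov \cite{Rak}, see also \cite{DS}, and Beckermann and Kuijlaars \cite{BK} used them to explain the superlinear convergence of conjugate gradients. That idea is used here for entire functions of exponential type. Two further difficulties then arise: the generator is not normal, and an unrestricted input has to be controlled by infinitely many complex poles. A related extremal problem for the zeros of the zeta function is studied in \cite{Zhu}.

Section \ref{sec:2} defines the residual and outlines the method. Section \ref{sec:3} contains the required facts about the poles and the resolvent. The upper bound is proved in Section \ref{sec:4}, where it is also applied to the computation of the compliance, and the lower bound is proved in Section \ref{sec:5}. Section \ref{sec:6} treats a membrane with dampers, an elastic solid, and rectangular bodies, for which (N) is verified for almost all side lengths.

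\section{Residual vibration, frequency and time domain}
\label{sec:2}

Consider the system
\begin{equation}
\label{eq:sys}
 \ddot w(t)+\Do\dot w(t)+\Ao w(t)=b\,u(t),\qquad w(0)=\dot w(0)=0,
\end{equation}
with a scalar input $u$. The operator $\Ao$ is self-adjoint and non-negative on a Hilbert space $X$ and has compact resolvent. Its positive eigenvalues are $\omega_1^2\le\omega_2^2\le\cdots$. Let $V=\mathbf D(\Ao^{1/2})$, so that $V\subset X\subset V'$. The damping $\Do:V\to V'$ is bounded with $\re\langle\Do v,v\rangle\ge0$, and $b\in V'$. Boundary forces and boundary dampers are thus included. All data are real, and the spaces are complexified. Singular values are denoted by $s_n$. The following is assumed throughout.
\begin{itemize}
\item[(W)] $\#\{n:\omega_n\le r\}\sim cr^\nu$ as $r\to\infty$, where $c>0$ and $\nu>1$.
\item[(D)] The operator $\Do:V\to V'$ is compact and $s_n(\Do)=o(n^{-1/\nu})$.
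\end{itemize}
For example, $\Do=\Ao^\gamma$ satisfies (D) exactly when $\gamma<\frac12$.

On $H=V\times X$ define $A(w,v)=(v,-\Ao w-\Do v)$, for those $w,v\in V$ for which $\Ao w+\Do v\in X$. By the Lumer--Phillips theorem, $A$ generates a $C_0$-semigroup, and this semigroup does not increase the energy seminorm
\[
 \|(w,v)\|_E^2=\|\Ao^{1/2}w\|^2+\|v\|^2 .
\]
Hence $\|e^{tA}\|\le C(1+t)$. The equation $(1-A)(w,v)=(f,g)$ means that $(1+\Do+\Ao)w=g+(1+\Do)f$ and $v=w-f$, so $A$ has compact resolvent.

Write $H=H_0\dotplus H_1$, where $H_0$ is the finite-dimensional spectral subspace for the point $0$ and $H_1$ is the complementary spectral subspace, with projection $P_1$. The growth bound gives $A^2=0$ on $H_0$. The null space of $\|\cdot\|_E$ lies in $H_0$, so $\|\cdot\|_E$ is an equivalent norm on $H_1$. With this norm, $A$ is boundedly invertible on $H_1$ and generates contractions there.

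Let $h=(1+\Ao)^{-1}b$. The state $x=(w,\dot w)$ produced by a unit step is
\[
 x(t)=(I-e^{tA})(h,0)+\int_0^te^{rA}(0,h)\,dr .
\]
Splitting this over $H_0$ and $H_1$ gives
\begin{equation}
\label{eq:step}
 x(t)=(p(t),\dot p(t))+e^{tA}x_0,\qquad p(t)=w_2\frac{t^2}{2}+w_1t+w_0,
\end{equation}
where
\begin{equation}
\label{eq:x0}
 x_0=A^{-1}P_1(0,h)-P_1(h,0)\in H_1 .
\end{equation}
The transfer function is therefore $w_2s^{-2}+w_1s^{-1}+w_0+O(s)$, and $w_2$, $w_1$, $w_0$ are the mass, velocity, and compliance terms. This is the decomposition of \cite{ZVS}, except that the last term is not required to decay. From now on, $A$ denotes the restriction to $H_1$, with the energy norm.

Let $j\in\{0,1,2\}$. A {\em manoeuvre} of order $j$ and duration $T$ is a real input $u$ of bounded variation, zero for $t<0$ and constant for $t>T$, such that
\begin{equation}
\label{eq:man}
 \int_{[0,T]}e^{-st}\,du(t)=s^j+O(s^3),\qquad s\to0 .
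\end{equation}
By superposition of \eqref{eq:step}, the resulting state for $t\ge T$ is
\begin{equation}
\label{eq:after}
 \bigl(p^{(j)}(t),p^{(j+1)}(t)\bigr)+e^{(t-T)A}F_u(A)x_0,\qquad
 F_u(s)=\int_{[0,T]}e^{s(T-t)}\,du(t).
\end{equation}
Here and below, a function of $A$ is defined by replacing $e^{st}$ by $e^{tA}$ under the integral. For $j=0$ the system thus follows its three-term step response $p$, up to a residual. For $j=1$ it follows the uniform motion $w_2t+w_1$, and for $j=2$ it comes to rest at $w_2$. The size of the residual is
\[
 \res(u)=\|F_u(A)x_0\|_E ,
\]
and $\varepsilon_j(T)$ denotes the infimum of $\res(u)$ over all manoeuvres of order $j$ and duration $T$.

In the frequency domain, an entire function of exponential type is thus sought that is normalized at zero and small at the poles. The function constructed below vanishes at all poles up to a frequency $R$ and is uniformly small above $R$, where approximately
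\begin{equation}
\label{eq:TR}
 T=2aR^{\nu-1},\qquad\text{so that}\qquad \kappa T^{\nu'}=\frac{\nu-1}{\nu}\,aR^\nu .
\end{equation}
In the variable $z=s/R$, its size and its zeros are described by
\begin{align*}
 U(z)&=\int_0^1\re\sqrt{r^2+z^2}\;d(ar^{\nu-1}),\\
 m(y)&=\frac1\pi\int_0^1\sqrt{(y^2-r^2)_+}\;d(ar^{\nu-1}),
\end{align*}
where square roots have non-negative real part. Building such a potential by superposition is a standard device, see \cite{BR,BK}.

\begin{lemma}
\label{La:U}
\begin{enumerate}
\item[(i)] $m(y)=cy^\nu$ on $[0,1]$, and $m'$ decreases from $c\nu$ to $a/\pi$ on $[1,\infty)$.
\item[(ii)] $U(z)-U(0)=\int_0^\infty\log|1+z^2/y^2|\,dm(y)$.
\item[(iii)] The function $U(z)-a|\re z|$ is continuous and non-negative, tends to zero at infinity, and vanishes at $z=iy$ for real $|y|\ge1$. For all real $y$,
\[
 U(iy)\le U(0)=\frac{\nu-1}{\nu}\,a=\kappa\,(2a)^{\nu'} .
\]
\end{enumerate}
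\end{lemma}
{\bf Proof} For $y\le1$, integration by parts and \eqref{eq:kappa} give
\[
 m(y)=\frac a\pi\,y^\nu\int_0^1\frac{t^\nu\,dt}{\sqrt{1-t^2}}=cy^\nu .
\]
For $y\ge1$, note that $y/\sqrt{y^2-r^2}$ decreases to $1$. For (ii), substitute $t=\sqrt{y^2-r^2}$ in
\[
 \re\sqrt{r^2+z^2}-r=\frac1\pi\int_0^\infty\log\Bigl|1+\frac{z^2}{t^2+r^2}\Bigr|\,dt
\]
and integrate over $r$. Part (iii) follows from $2(\re\sqrt\zeta)^2=|\zeta|+\re\zeta$ and from $\re\sqrt{r^2+z^2}=|\re z|+O(1/|z|)$.
\hfill$\Box$

\section{Poles and resolvent for damped systems}
\label{sec:3}

Let $\Lambda$ be the sequence of eigenvalues of $A$ on $H_1$, repeated according to algebraic multiplicity. It lies in the closed left half plane and is symmetric about the real axis. Since $A$ is not normal, smallness of $F$ on $\Lambda$ does not by itself bound $F(A)$. Part (ii) of the next lemma supplies the missing estimate. Part (i) is a statement of Keldysh type, compare \cite{Markus,Sj}.

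\begin{lemma}
\label{La:spec}
\begin{enumerate}
\item[(i)] The number of $\lambda\in\Lambda$ with $|\lambda|\le r$ is asymptotic to $2cr^\nu$. For each $\eta>0$, only $o(r^\nu)$ of them satisfy $|\re\lambda|\ge\eta|\lambda|$.
\item[(ii)] Let $0<\theta<1$. As $r\to\infty$, uniformly for $|s|\le r$ and $s\notin\Lambda$,
\[
 \|(s-A)^{-1}\|\le e^{o(r^\nu)}\prod_{\lambda\in\Lambda}\max\Bigl(1,\frac{\theta}{|1-s/\lambda|}\Bigr).
\]
\end{enumerate}
\end{lemma}
{\bf Proof} Let $\mathfrak S$ be the ideal of compact operators with $s_n=o(n^{-1/\nu})$. By Ky Fan's inequality, adding an element of $\mathfrak S$ to an operator does not change $\lim n^{1/\nu}s_n$. Put $K=A^{-1}$.

\smallskip\noindent
{\bf Step 1: comparison with the undamped system.} Let $\pi_1$ be the orthogonal projection onto $X_1=(\ker\Ao)^\perp$. It also acts on $V$ and $V'$. On $\hat H=(V\cap X_1)\times X_1$, with the energy norm, the operator $K_0(f,g)=(-\Ao^{-1}g,f)$ is skew-adjoint. Its singular values are the numbers $1/\omega_n$, each taken twice.

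Define the contraction $\Pi:H_1\to\hat H$ by $\Pi(f,g)=(\pi_1f,\pi_1g)$. It is isometric on a subspace of finite codimension, and its range has finite codimension. Thus $\Pi^*\Pi-I$ and $\Pi\Pi^*-I$ have finite rank. Since $K(f,g)=(w,f)$ with $\Ao w=-g-\Do f$,
\[
 \Pi K(f,g)=K_0\Pi(f,g)-(\Ao^{-1}\pi_1\Do f,0).
\]
By (D), $K-\Pi^*K_0\Pi\in\mathfrak S$. Together with (W), this gives
\begin{equation}
\label{eq:K}
 K+K^*\in\mathfrak S,\qquad s_n(K)\sim(2c/n)^{1/\nu}.
\end{equation}

\smallskip\noindent
{\bf Step 2: triangular form.} Let $Y$ be the closed span of the generalized eigenvectors of $K$. It has an orthonormal basis $(e_k)$ in which $K$ is upper triangular, with diagonal entries $1/\mu_k$, where $(\mu_k)$ enumerates $\Lambda$. The compression of $K$ to $Y^\perp$ is quasinilpotent \cite[Section I.4]{GK1}. Put
\[
 \Delta=\sum_k\mu_k^{-1}\langle\,\cdot\,,e_k\rangle e_k,\qquad Q=K-\Delta .
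\]
Call a bounded operator $E$ {\em diagonal} if it is diagonal in $(e_k)$ and equals the identity on $Y^\perp$. For such $E$ the compact operator $EQ$ is quasinilpotent. Indeed, it is strictly triangular on $Y$, and its compression to $Y^\perp$ is that of $K$.

The numbers $2\re\mu_k^{-1}$ are diagonal entries of $K+K^*$. So the sum of the $n$ largest of their moduli is at most $\sum_{k\le n}s_k(K+K^*)$, which is $o(n^{1-1/\nu})$ because $\nu>1$. Hence $\Delta+\Delta^*\in\mathfrak S$, and therefore $Q+Q^*\in\mathfrak S$.

A compact quasinilpotent operator $Q$ is the triangular truncation of $Q+Q^*$ along a maximal chain of its invariant subspaces. By Matsaev's theorem, this truncation is a bounded linear map on every Schatten class $S_q$, $1<q<\infty$, see \cite[Chapters I and III]{GK2}. By real interpolation it is bounded on the weak class $S_{\nu,\infty}$. It maps finite rank operators into $S_\nu\subset\mathfrak S$, and $\mathfrak S$ is their closure in $S_{\nu,\infty}$. Consequently $Q\in\mathfrak S$.

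Now \eqref{eq:K} gives $s_n(\Delta)\sim(2c/n)^{1/\nu}$, which is the first claim in (i). The eigenvalues in the second claim satisfy $|\re\lambda^{-1}|\ge\eta/r$, so that claim follows from $\Delta+\Delta^*\in\mathfrak S$.

\smallskip\noindent
{\bf Step 3: quasinilpotent operators.} Put
\[
 \Theta(t)=\prod_{ts_n(Q)>1/4}\bigl(1+4ts_n(Q)\bigr).
\]
Since $\#\{n:s_n(Q)>1/y\}=o(y^\nu)$, summation by parts gives $\log\Theta(t)=o(t^\nu)$. It is claimed that every compact quasinilpotent $Z$ with $s_n(Z)\le ts_n(Q)$ satisfies
\begin{equation}
\label{eq:volt}
 \|(I-Z)^{-1}\|\le2\,\Theta(t)^3 .
\end{equation}
Write $Z=Z_1+Z_2$, where $Z_1$ contains the singular values above $\frac14$ and $\|Z_2\|\le\frac14$. For $|z|\le2$,
\[
 I-zZ=(I-zZ_2)(I-M(z)),\qquad M(z)=z(I-zZ_2)^{-1}Z_1 .
\]
The analytic function $d(z)=\det(I-M(z))$ has no zeros, $d(0)=1$, and $|d|\le\Theta(t)$. Harnack's inequality for $\log(\Theta(t)/|d|)$ gives $|d(1)|\ge\Theta(t)^{-2}$. For finite rank $M$ one has $|\det(I-M)|\,\|(I-M)^{-1}\|\le\prod(1+s_n(M))$, and \eqref{eq:volt} follows.

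\smallskip\noindent
{\bf Step 4: proof of (ii).} Let $J=\{k:|1-s/\mu_k|<\theta\}$, which is a finite set. For $\xi\in\mathbb C^J$, let $E(\xi)$ be the diagonal operator with entries $\xi_k$ for $k\in J$ and $1-s/\mu_k$ otherwise. If all $|\xi_k|=\theta$, then $\|E(\xi)^{-1}\|\le1/\theta$. Applying \eqref{eq:volt} to $Z=sE(\xi)^{-1}Q$ then gives
\[
 \|(E(\xi)-sQ)^{-1}\|\le2\theta^{-1}\Theta(r/\theta)^3 .
\]
The operator $E(\xi)-sQ$ is block triangular with respect to the span of the $e_k$ with $k\le\max J$. Only its finite-dimensional block depends on $\xi$, and the determinant of this block is a nonzero constant times $\prod_J\xi_k$. By Cramer's rule,
\[
 \Bigl(\prod_{k\in J}\xi_k\Bigr)\,(E(\xi)-sQ)^{-1}
\]
is a polynomial in $\xi$. By the maximum principle, its norm is at most $2\theta^{|J|-1}\Theta(r/\theta)^3$ on the whole polydisc $|\xi_k|\le\theta$. At the point $\xi_k=1-s/\mu_k$ one has $E(\xi)-sQ=I-sK$. Since $(s-A)^{-1}=-K(I-sK)^{-1}$, this proves (ii).
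\hfill$\Box$

\section{Upper bounds for the residual}
\label{sec:4}

In this section the input is constructed. The main step is the following filter.

\begin{lemma}
\label{La:filter}
Let $0<\epsilon<1$ and $T_R=(2a+3\epsilon)R^{\nu-1}$. For all large $R$ there is a real $f\in L^2(0,T_R)$ whose transform $F(s)=\int e^{st}f(t)\,dt$ satisfies
\[
 F(0)=1,\qquad |F(s)|\le e^{T_R(\re s)_+},\qquad
 \|F(A)\|\le e^{-(U(0)-3\epsilon)R^\nu}.
\]
\end{lemma}
{\bf Proof} By Lemma \ref{La:U}(iii), there are $\eta\in(0,\frac14)$ and $M>2$ such that
\begin{equation}
\label{eq:small}
 a\re z+U(z)\le\epsilon
\end{equation}
on the two sets $\{|\re z|\le\eta,\ |\im z|\ge1-\eta\}$ and $\{\re z\le0,\ |z|\ge M\}$. Split the integral in Lemma \ref{La:U}(ii) at $y=1$, and write accordingly $U-U(0)=U_{in}+U_{out}$. Both parts are uniformly continuous on $\mathbb C$. Below, $o(1)$ refers to $R\to\infty$ and is uniform in $z$.

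\smallskip\noindent
{\bf Step 1: zeros at the poles.} Let $\Lambda_R$ consist of the $\lambda\in\Lambda$ with $|\lambda|\le R$, together with those satisfying $|\lambda|\le2MR$ and $\re\lambda\le-\eta R/2$. Define the real polynomial
\[
 P(z)=\prod_{\lambda\in\Lambda_R}(1-Rz/\lambda).
\]
By Lemma \ref{La:spec}(i) and symmetry, the measures $R^{-\nu}\sum_{\Lambda_R}\delta_{\lambda/R}$ converge weakly to the measure $c\nu|y|^{\nu-1}dy$ on $\{iy:|y|\le1\}$. Moreover, $\#\{|\lambda|\le r\}\le Cr^\nu$ for all $r>0$, so that
\begin{equation}
\label{eq:recip}
 \sum_{|\lambda|\le r}|\lambda|^{-1}\le Cr^{\nu-1}.
\end{equation}
In particular, logarithmic singularities at the origin are uniformly integrable for these measures. For fixed $\theta\in(0,1)$, the functions
\begin{equation}
\label{eq:trunc}
 R^{-\nu}\sum_{\lambda\in\Lambda_R}\log\max(|1-Rz/\lambda|,\theta)
\end{equation}
are equi-Lipschitz by \eqref{eq:recip}, and hence converge locally uniformly. As $\theta\downarrow0$ their limits decrease to $U_{in}$, locally uniformly by Dini's theorem. For $|z|\ge4M$, weak convergence can be applied directly to $\log|1-z/\zeta|=\log|z|-\log|\zeta|+\log|1-\zeta/z|$. Together these facts give
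\begin{equation}
\label{eq:P}
 \log|P(z)|\le R^\nu\bigl(U_{in}(z)+o(1)\log(2+|z|)\bigr),\qquad z\in\mathbb C .
\end{equation}

\smallskip\noindent
{\bf Step 2: the remaining zeros.} As in the classical construction of multipliers \cite{Koosis}, define $y_k>1$ by $R^\nu(m(y_k)-m(1))=k$ for $k\ge1$, and put
\[
 \Xi(z)=\prod_{k\ge1}(1+z^2/y_k^2).
\]
The counting function of the $y_k$ is the integer part of $R^\nu(m(y)-m(1))$. For $\re z\ne0$, integration by parts therefore bounds $\log|\Xi(z)|-R^\nu U_{out}(z)$ from above by the positive variation of $y\mapsto\log|1+z^2/y^2|$. The function $t\mapsto|1+z^2t|$ is convex, equals $1$ at $t=0$, and is at least $|\re z|/|z|$ for $t\ge0$. So this variation is at most $\log(|z|/|\re z|)$. The sub-mean value inequality on circles of radius $1/R$ now yields
\begin{equation}
\label{eq:Xi}
 \log|\Xi(z)|\le R^\nu\bigl(U_{out}(z)+o(1)\bigr)+\log(1+|z|),\qquad z\in\mathbb C .
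\end{equation}

\smallskip\noindent
{\bf Step 3: the filter.} Let $B(z)=(e^z-1)/z$. Then $|B(z)|\le e^{(\re z)_+}$. The inequality $\sin^{-2}t\ge t^{-2}+\frac13$ gives
\begin{equation}
\label{eq:B}
 |B(iy)|^2\le(1+y^2/12)^{-1},\qquad y\in\mathbb R .
\end{equation}
Let $0<\delta<1$. Call $\lambda\in\Lambda_R$ {\em exceptional} if $|\lambda|<\delta R$ or $|\re\lambda|>|\lambda|/2$. Define
\begin{align*}
 S(s)&=B(s/R)^{\lceil\epsilon R^\nu\rceil}\prod_{\lambda\text{ exceptional}}B(4s/|\lambda|),\\
 F(s)&=e^{aR^{\nu-1}s}\,P(s/R)\,\Xi(s/R)\,S(s).
\end{align*}
By \eqref{eq:recip} and Lemma \ref{La:spec}(i), the sum of $4/|\lambda|$ over the exceptional $\lambda$ is at most $(C\delta^{\nu-1}+o(1))R^{\nu-1}$. Hence $\delta$ can be fixed so that, for large $R$,
\begin{equation}
\label{eq:S}
 |S(s)|\le\exp\bigl(3\epsilon R^{\nu-1}(\re s)_+\bigr).
\end{equation}

Next it is shown that $|F(i\omega)|\le1$ for real $\omega$. Let first $|\omega|\le\delta R$. Then $|\Xi(i\omega/R)|\le1$, and
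\[
 |P(i\omega/R)|^2=\prod_{\lambda\in\Lambda_R}|1+\omega^2/\lambda^2| .
\]
If $\lambda$ is not exceptional, then $\re\lambda^{-2}\le-\frac12|\lambda|^{-2}$ and $|\omega|\le|\lambda|$, so its factor is at most $1$. By \eqref{eq:B}, the factor of an exceptional $\lambda$ is compensated by the corresponding factor of $S$. Now let $|y|\ge\delta$. Then \eqref{eq:P}--\eqref{eq:B} and $U(iy)\le U(0)$ give, for large $R$,
\[
 \log|F(iRy)|\le-\tfrac14\epsilon R^\nu\log(1+y^2/12).
\]
So $F$ is bounded by $1$, and also square integrable, on the imaginary axis.

By \eqref{eq:P}, \eqref{eq:Xi}, \eqref{eq:S}, and $U(z)\le a|\re z|+C$, the function $|F(s)|e^{-T_R(\re s)_+}$ grows at most polynomially. By the Phragm\'en--Lindel\"of principle it is at most $1$. The Paley--Wiener theorem then provides $f$.

\smallskip\noindent
{\bf Step 4: the norm of $F(A)$.} On the line $\re z=\eta$ one has $|B(z)|\le e^\eta\min(1,2/|z|)$. As in \eqref{eq:S}, it follows that
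\begin{equation}
\label{eq:Sline}
 |S(Rz)|\le e^{\epsilon R^\nu}\min(1,2/|z|)^{\epsilon R^\nu},\qquad\re z=\eta .
\end{equation}
Thus $F(Rz)$ is integrable on this line, and Fourier inversion gives
\begin{equation}
\label{eq:contour}
 F(A)=\frac{R}{2\pi i}\int_{\re z=\eta}F(Rz)\,(Rz-A)^{-1}\,dz .
\end{equation}
Consider the compact set
\[
 \mathcal R=\{|\re z|\le\eta,\ |\im z|\le1-\eta\}\cup\{\re z\le-\eta,\ |z|\le M\}.
\]
It lies in the open set $\{|z|<1\}\cup\{\re z<-\eta/2,\ |z|<2M\}$, and every eigenvalue with $\lambda/R$ in this open set belongs to $\Lambda_R$. Hence $P(z)(Rz-A)^{-1}$ is analytic near $\mathcal R$. Moreover, there is a $\theta_0>0$, independent of $R$, such that $|1-Rz/\lambda|\ge\theta_0$ for $z\in\mathcal R$ and $\lambda\notin\Lambda_R$. For every small $\theta\le\theta_0$, Lemma \ref{La:spec}(ii) therefore gives
\[
 \|P(z)(Rz-A)^{-1}\|\le e^{o(R^\nu)}\prod_{\lambda\in\Lambda_R}\max(|1-Rz/\lambda|,\theta),\qquad z\in\mathcal R .
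\]
By the convergence of \eqref{eq:trunc}, and since $\theta$ is arbitrary, the left side is at most $\exp(R^\nu(U_{in}(z)+o(1)))$ on $\mathcal R$.

In \eqref{eq:contour}, replace the right edge of $\mathcal R$ by the rest of $\partial\mathcal R$. Inequality \eqref{eq:small} holds on the whole new contour. On the part that belongs to $\partial\mathcal R$, the last estimate, \eqref{eq:Xi}, and \eqref{eq:S} bound the integrand by
\[
 \exp\bigl(R^\nu(2\epsilon-U(0)+o(1))\bigr).
\]
On the two remaining half lines, use $\|(Rz-A)^{-1}\|\le1/(\eta R)$ together with \eqref{eq:P}, \eqref{eq:Xi}, and \eqref{eq:Sline}. This gives the same bound multiplied by $(2+|z|)^{o(R^\nu)}\min(1,2/|z|)^{\epsilon R^\nu}$, and the integral of this factor is $e^{o(R^\nu)}$. The estimate for $F(A)$ follows.
\hfill$\Box$
\medskip

The filter is now turned into a manoeuvre. Note that a rigid body already needs a force of order $T^{-j}$ to carry out a manoeuvre of order $j$.

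\begin{theorem}
\label{Th:upper}
Assume (W) and (D), and let $j\in\{0,1,2\}$ and $\kappa'<\kappa$. There is a constant $C$ such that, for every sufficiently large $T$, some manoeuvre $u$ of order $j$ and duration $T$ satisfies
\[
 \sup_t|u(t)|\le CT^{-j},\qquad \|F_u(A)\|\le\exp(-\kappa'T^{\nu'}).
\]
This input does not depend on $b$, and $\res(u)\le\|x_0\|_E\exp(-\kappa'T^{\nu'})$ for every $b\in V'$.
\end{theorem}
{\bf Proof} Take $F$ from Lemma \ref{La:filter}, with $T_R=(1-8\epsilon)T$. Since $U(0)=\kappa(2a)^{\nu'}$, a sufficiently small $\epsilon$ gives $\|F(A)\|\le\exp(-\kappa''T^{\nu'})$ for some $\kappa''>\kappa'$. For a real polynomial $q$ of degree at most two, put
\[
 F_1(s)=q(Ts)\,B(\epsilon Ts)^8\,F(s).
\]
The function $B(\epsilon z)^8F(z/T)$ equals $1$ at zero and is bounded by $e^{|z|}$. By Cauchy's estimates, $F_1(z/T)$ can be given any fixed real Taylor polynomial of degree two, with the coefficients of $q$ bounded independently of $T$.

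Then $|F_1(i\omega)|\le C(1+T|\omega|)^{-6}$. So $F_1$ is the transform of a real $f_1\in C^3(\mathbb R)$ with support in $[0,T]$ and $|f_1|\le C/T$. For $k\le3$, the function $s^kq(Ts)B(\epsilon Ts)^8$ is the transform of a function with $L^1$-norm at most $CT^{-k}$. Since the semigroup is contractive, it follows for large $T$ that
\begin{equation}
\label{eq:F1}
 \|A^kF_1(A)\|\le C\|F(A)\|\le\exp(-\kappa'T^{\nu'}),\qquad0\le k\le3 .
\end{equation}
Choose the Taylor polynomial of $z^je^z$, and set $du(t)=T^{-j}f_1(T-t)\,dt$. Then $F_u=T^{-j}F_1$, condition \eqref{eq:man} holds, and $|u|\le CT^{-j}$.
\hfill$\Box$
\medskip

The construction uses the exact poles. Once the bound is known, however, an equally good weight can be found from the step response by quadratic minimization, without computing any pole. This gives an alternative to the least squares fit of \cite{ZVS}, which needs the transient to have died out.

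Let $\mathcal W_T$ be the set of real $f\in H_0^3(0,T)$ with $\int f\,dt=1$ and $\int tf\,dt=\int t^2f\,dt=0$. From the exact step response $x=(w,\dot w)$ on $[0,T]$, form
\[
 \mathcal J(f)=\Bigl\|\int_0^Tf'''(t)\,x(t)\,dt\Bigr\|_E,\qquad
 \tilde w_k=(-1)^k\int_0^Tf^{(k)}(t)\,w(t)\,dt .
\]

\begin{theorem}
\label{Th:sim}
Assume (W) and (D). There is a constant $C$, independent of $T$, such that every $f\in\mathcal W_T$ satisfies
\[
 \|\tilde w_k-w_k\|_V\le C\mathcal J(f),\qquad k=0,1,2 .
\]
Furthermore, $\inf_{\mathcal W_T}\mathcal J\le\exp(-(\kappa-o(1))T^{\nu'})$ as $T\to\infty$.
\end{theorem}
{\bf Proof} Let $F$ be the transform of $f$. For $k\le3$, \eqref{eq:step} and integration by parts give
\[
 (-1)^k\int_0^Tf^{(k)}(t)\,x(t)\,dt=\bigl(p^{(k)}(0),p^{(k+1)}(0)\bigr)+A^kF(A)x_0 .
\]
In particular $\mathcal J(f)=\|A^3F(A)x_0\|_E$. The first claim follows because $A^{-1}$ is bounded and $\|\cdot\|_E$ is an equivalent norm on $H_1$. For the second, take the function $f_1$ in \eqref{eq:F1} that corresponds to the Taylor polynomial $1$.
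\hfill$\Box$

\section{Lower bounds for the residual}
\label{sec:5}

A mode that is not excited need not be cancelled, and one zero of $F_u$ cancels all modes that share a pole. A lower bound therefore needs an extra condition. Put $r_n=(n/c)^{1/\nu}$.
\begin{itemize}
\item[(N)] There are constants $\alpha\in(0,1)$, $C_0$, and $n_0$ with the following property. For each $n\ge n_0$ there are $\lambda_n\in\Lambda$ and a unit vector $\psi_n\in V$, with $\langle(\lambda_n^2+\lambda_n\Do+\Ao)w,\psi_n\rangle=0$ for all $w\in V$, such that
\begin{gather*}
 |\lambda_n-ir_n|\le C_0r_n^{1-\alpha},\qquad |\langle b,\psi_n\rangle|\ge n^{-C_0},\\
 |\lambda_n-\lambda_k|\ge n^{-C_0}\quad\text{for }n_0\le k<n .
\end{gather*}
\end{itemize}
For an undamped system whose Weyl law has a power remainder, (N) holds almost surely after a small random perturbation. Indeed, add to $\omega_n$ and to the $n$th modal coefficient of $b$ independent variables that are uniform on $[0,\epsilon n^{-q}]$, with any $q\ge1$, and apply the Borel--Cantelli lemma. Explicit examples are given in Subsection \ref{ex:box}.

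\begin{theorem}
\label{Th:law}
Assume (W), (D), and (N). Then, for $j=0,1,2$,
\[
 \lim_{T\to\infty}\frac{\log\varepsilon_j(T)}{T^{\nu/(\nu-1)}}=-\kappa .
\]
Equivalently, the time needed to achieve a residual $\varepsilon$ is asymptotic to $(\kappa^{-1}\log(1/\varepsilon))^{1-1/\nu}$ as $\varepsilon\downarrow0$.
\end{theorem}
{\bf Proof} The two statements are equivalent because $\varepsilon_j$ is non-increasing. By Theorem \ref{Th:upper}, only the lower bound remains. Let $u$ be any manoeuvre of order $j$ and duration $T$, and define $R$ by \eqref{eq:TR}. Enlarge $n_0$ so that $|\lambda_n-ir_n|\le r_n/2$. Unless indicated, constants do not depend on $u$, $R$, or $z$.

\smallskip\noindent
{\bf Step 1: $F_u$ is small at the poles.} The functional
\[
 \ell_n(w,v)=\langle v+(\lambda_n+\Do)w,\psi_n\rangle
\]
on $H$ has norm at most $C|\lambda_n|$ and satisfies $\ell_n(Ax)=\lambda_n\ell_n(x)$. It therefore vanishes on $H_0$, and \eqref{eq:x0} gives
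\[
 \lambda_n\ell_n(x_0)=\langle h-(\lambda_n^2+\lambda_n\Do)h,\psi_n\rangle=\langle h+\Ao h,\psi_n\rangle=\langle b,\psi_n\rangle .
\]
Since $\ell_n(F_u(A)x_0)=F_u(\lambda_n)\ell_n(x_0)$ and $u$ is real,
\begin{equation}
\label{eq:samples}
 |F_u(\lambda_n)|=|F_u(\bar\lambda_n)|\le Cn^{C}\res(u).
\end{equation}

\smallskip\noindent
{\bf Step 2: selection of poles.} Fix $\beta\in(1-\alpha,1)$ and put
\[
 m_1(y)=m(y)+\epsilon\,(y^\beta-2^\beta)_+ .
\]
By Lemma \ref{La:U}(i), $m_1'$ is bounded, and for small $\epsilon>0$,
\begin{equation}
\label{eq:m1}
 C^{-1}\min(y,1)^{\nu-1}\le m_1'(y)\le c\nu y^{\nu-1}.
\end{equation}
For $\re z\ge0$ one has
\[
 \int_0^\infty\log|1+z^2/y^2|\,d(y^\beta)=\frac{\pi\re z^\beta}{\sin(\pi\beta/2)}\ge\pi\cot(\pi\beta/2)\,|z|^\beta ,
\]
and the part of this integral over $(0,2)$ is at most $C\log(2+|z|)$. Write $Z=1+|z|$. By Lemma \ref{La:U} and evenness in $z$, there are $c_1,C_1>0$, depending only on $\beta$, such that for all $z$
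\begin{equation}
\label{eq:pot}
 \int_0^\infty\log|1+z^2/y^2|\,dm_1(y)\ge a|\re z|-U(0)-C_1\epsilon+2c_1\epsilon Z^\beta .
\end{equation}

Define $y_k$ by $R^\nu m_1(y_k)=k$ for $k\ge0$. For $k\ge1$ put
\[
 n_k=n_0+\lceil c(Ry_k)^\nu\rceil,\qquad\zeta_k=\lambda_{n_k}/R .
\]
The upper bound in \eqref{eq:m1} shows that the $n_k$ increase strictly, so the $\zeta_k$ are distinct. Let $\zeta(y)=\zeta_k$ for $y\in(y_{k-1},y_k]$. The lower bound in \eqref{eq:m1} gives $y_k-y_{k-1}\le C/R$, and so $|r_{n_k}-Ry|\le C$ on this interval. By (N),
\begin{equation}
\label{eq:close}
 |\zeta(y)-iy|\le CR^{-1}(1+Ry)^{1-\alpha},\qquad|\zeta(y)|\ge(CR)^{-1}.
\end{equation}
For fixed $R$ and bounded $z$, the $k$th factor of
\[
 \Phi(z)=\prod_{k\ge1}(1-z/\zeta_k)(1-z/\bar\zeta_k)
\]
is thus $1+O(k^{-1-\alpha})$, and $\Phi$ is entire with simple zeros. Around each zero $\zeta$ place the open disc of radius $(R(1+|\zeta|))^{-C_2}$. By (N), a constant $C_2>\nu$ can be fixed so that these discs are disjoint for large $R$. The sum of their radii is finite.

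\smallskip\noindent
{\bf Step 3: a lower bound for $\Phi$.} Let $z$ lie outside the discs, and put $g(\zeta)=\log|(1-z/\zeta)(1-z/\bar\zeta)|$. Then
\[
 \log|\Phi(z)|=R^\nu\int_0^\infty g(\zeta(y))\,dm_1(y),
\]
while $\int g(iy)\,dm_1(y)$ is the left side of \eqref{eq:pot}. To compare the two integrals, let $d=LR^{-\alpha}Z^{1-\alpha}$ with a large constant $L$. Let $I$ be the set of $y>0$ with $y\le d$ or $|y-|z||\le d$. Its length is at most $3d$.

On $I$ one has $|\zeta(y)|\le CZ$, and therefore $g(\zeta(y))\ge-C\log(RZ)$. Also,
\[
 \int_Ig(iy)\,dm_1(y)\le C\int_0^{3d}\log(1+Z^2/y^2)\,dy\le Cd\log(RZ).
\]
Outside $I$, if $L$ is large enough, \eqref{eq:close} gives
\[
 |\zeta(y)-iy|\le CR^{-\alpha}y^{1-\alpha}\le\min\bigl(\tfrac14y,\tfrac12|y-|z||\bigr).
\]
For the second entry of the minimum, consider $y\le2Z$ and $y>2Z$ separately. On the segment from $iy$ to $\zeta(y)$, the gradient of $g$ is therefore at most $C|z|/(y\,|y-|z||)$. Hence
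\begin{align*}
 \int_{y\notin I}|g(\zeta(y))-g(iy)|\,dm_1(y)
 &\le CR^{-\alpha}\int_{y\notin I}\frac{|z|\,y^{-\alpha}}{|y-|z||}\,dy\\
 &\le CR^{-\alpha}Z^{1-\alpha}\log(RZ).
\end{align*}
Because $\beta>1-\alpha$, the sum of these errors is at most $c_1\epsilon Z^\beta$ for large $R$, uniformly in $z$. With \eqref{eq:pot}, it follows that outside the discs
\begin{equation}
\label{eq:Phi}
 \log|\Phi(z)|\ge R^\nu\bigl(a|\re z|-U(0)-C_1\epsilon+c_1\epsilon Z^\beta\bigr).
\end{equation}

\smallskip\noindent
{\bf Step 4: interpolation.} By \eqref{eq:man} and $TR=2aR^\nu$, the function
\[
 G(z)=e^{-aR^\nu z}\,\frac{F_u(Rz)}{(Rz)^j}
\]
is entire, with $G(0)=1$ and $|G(z)|\le C_u\exp(aR^\nu|\re z|)$. Here $C_u$ depends on $u$. Whatever its value, \eqref{eq:Phi} shows that $G/\Phi$ tends to zero on large circles that avoid the discs. The residue theorem for $G(z)/(z\Phi(z))$ gives
\begin{equation}
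\label{eq:interp}
 1\le\sum_{\Phi(\zeta)=0}\frac{|G(\zeta)|}{|\zeta\,\Phi'(\zeta)|}.
\end{equation}
The number $1/\Phi'(\zeta)$ is the residue of $1/\Phi$ at $\zeta$. It can be estimated by \eqref{eq:Phi} on the boundary of the disc around $\zeta$, whose radius is below $R^{-\nu}$. Since $R^\nu(1+|\zeta|)^\beta\ge|R\zeta|^\beta$,
\[
 \frac1{|\Phi'(\zeta)|}\le C\exp\Bigl(R^\nu\bigl(U(0)+C_1\epsilon-a|\re\zeta|\bigr)-c_1\epsilon|R\zeta|^\beta\Bigr).
\]
Each $R\zeta$ is one of the points $\lambda_n$, $\bar\lambda_n$. Inserting the last bound and \eqref{eq:samples} into \eqref{eq:interp} therefore yields
\[
 1\le CR\,e^{(U(0)+C_1\epsilon)R^\nu}\,\res(u)\sum_{n\ge n_0}n^Ce^{-c_1\epsilon|\lambda_n|^\beta}.
\]
The series converges and does not depend on $R$ or $u$. Since $U(0)R^\nu=\kappa T^{\nu'}$ and $\epsilon$ is arbitrarily small, the proof is complete.
\hfill$\Box$
\medskip

The exponent can be written as $\frac{\nu-1}{2\nu}\,T\,(T/2a)^{1/(\nu-1)}$, and $2a\to2\pi c$ as $\nu\downarrow1$. In this formal limit it tends to zero for $T<2\pi c$ and to infinity for $T>2\pi c$. For a plate with unit coefficients $c=|\Omega|/(4\pi)$, so the threshold agrees with the critical time $|\Omega|/2$ of \cite{HJ}.

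\section{Examples}
\label{sec:6}

In this section the constant is evaluated and the assumptions are checked for three models. The Weyl asymptotics that are used can be found in \cite{SV}.

\subsection{Membrane with dampers}
\label{ex:membrane}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and consider
\begin{equation}
\label{eq:wave}
\begin{aligned}
 \rho\,w_{tt}+d_0\,w_t&=\operatorname{div}(\tau\nabla w)&&\text{in }\Omega,\\
 \tau\,\partial_nw+d_1\,w_t&=g\,u(t)&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
The density $\rho$ and the tension $\tau$ are smooth and positive, the damping coefficients $d_0$ and $d_1$ are bounded and non-negative, and $g\in L^2(\partial\Omega)$. Then $V=H^1(\Omega)$, and (W) holds with $\nu=d$.

The embedding of $V$ in $L^2(\Omega)$ has singular values $O(n^{-1/d})$, and the trace map into $L^2(\partial\Omega)$ has singular values $O(n^{-1/(2d-2)})$. Hence
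\[
 s_n(\Do)=O(n^{-2/d})+O(n^{-1/(d-1)})=o(n^{-1/d}),
\]
and (D) holds for dampers of any strength. For $d=2$, with wave speed $v=\sqrt{\tau/\rho}$,
\[
 c=\frac1{4\pi}\int_\Omega v^{-2}\,dx,\qquad a=4c,\qquad
 \kappa T^{\nu'}=\frac{\pi T^2}{8\int_\Omega v^{-2}\,dx}.
\]
Theorems \ref{Th:upper} and \ref{Th:sim} apply to all these membranes, and Theorem \ref{Th:law} applies to those that satisfy (N).

\subsection{Elastic solid}

Consider a free isotropic linearly elastic body on a smooth bounded domain $\Omega\subset\mathbb R^3$, with longitudinal and transversal wave speeds $v_L$ and $v_T$. Let it carry bounded viscous dampers in the interior and on the boundary. By Korn's inequality $V=H^1(\Omega)^3$, so (D) follows as above. Condition (W) holds with $\nu=3$ and
\[
 c=\frac{\mathcal V}{6\pi^2},\qquad\mathcal V=|\Omega|\,(v_L^{-3}+2v_T^{-3}).
\]
Thus $a=3\pi c/2$ and
\[
 \kappa T^{\nu'}=\frac13\sqrt{\frac{2\pi T^3}{\mathcal V}} .
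\]
By Theorem \ref{Th:upper}, one actuator can achieve a residual $\varepsilon$ in the time
\[
 (1+o(1))\Bigl(\frac{9\mathcal V}{2\pi}\Bigr)^{1/3}\Bigl(\log\frac1\varepsilon\Bigr)^{2/3},\qquad\varepsilon\downarrow0 .
\]
When (N) holds, this time is asymptotically optimal.

\subsection{Rectangular bodies}
\label{ex:box}

Take \eqref{eq:wave} on $\Omega=\prod_{l=1}^d(0,L_l)$, with $\rho=\tau=1$, $d_1=0$, and constant $d_0=2\gamma\ge0$. Let the force be uniform on the patch $\{0\}\times\prod_{l\ge2}(0,L_l/\sqrt2)$ of one face. The modes are products of cosines, with squared frequencies $\pi^2\sum_lk_l^2/L_l^2$, $k\in\mathbb N_0^d$. Counting lattice points gives $\omega_n=r_n+O(1)$. For large $n$ the poles are $\lambda_n=-\gamma+i\sqrt{\omega_n^2-\gamma^2}$, so the first inequality in (N) holds.

Up to normalization, $\langle b,\psi_n\rangle$ is the product of the numbers $\sin(\pi k_l/\sqrt2)/k_l$ over those $l\ge2$ with $k_l\ne0$. Since $|\sin(\pi k/\sqrt2)|\ge1/(Ck)$ for integers $k\ge1$, the second inequality holds as well. The third holds whenever
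\[
 \Bigl|\sum_lq_lL_l^{-2}\Bigr|\ge C^{-1}|q|^{-C}\qquad\text{for all }q\in\mathbb Z^d\setminus\{0\}.
\]
This is true for almost all side lengths, and the law \eqref{eq:law} then holds with equality. An explicit case is $d=2$, $L_1=1$, $L_2=2^{1/4}$, for which
\[
 \log\varepsilon_j(T)\sim-\frac{\pi T^2}{8\cdot2^{1/4}}\qquad\text{for every }\gamma\ge0 .
\]

Finally, the undamped unit cube shows that (N) cannot be dropped from Theorem \ref{Th:law}. All its frequencies belong to the sequence $\pi\sqrt n$, which satisfies (W) with $\nu=2$ and $c=\pi^{-2}$. Without damping, $\|F_u(A)\|=\sup_n|F_u(i\omega_n)|$. The inputs that Theorem \ref{Th:upper} provides for the sequence $\pi\sqrt n$ therefore leave the cube with a residual of at most $\exp(-(\pi^2/32-o(1))T^2)$. For almost every box arbitrarily close to the cube, the optimal exponent is only of order $T^{3/2}$.

\begin{thebibliography}{99}

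\bibitem{AI} S.A. Avdonin, S.A. Ivanov, {\em Families of Exponentials}, Cambridge University Press, 1995.

\bibitem{BK} B. Beckermann, A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, {\em SIAM J. Numer. Anal.} 39 (2001), 300--329.

\bibitem{BR} V.S. Buyarov, E.A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, {\em Sb. Math.} 190 (1999), 791--802.

\bibitem{DZ} R. D\'ager, E. Zuazua, Spectral boundary controllability of networks of strings, {\em C. R. Acad. Sci. Paris, Ser. I} 334 (2002), 545--550.

\bibitem{Dolph} C.L. Dolph, A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level, {\em Proc. IRE} 34 (1946), 335--348.

\bibitem{DS} P.D. Dragnev, E.B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, {\em J. Anal. Math.} 72 (1997), 223--259.

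\bibitem{GK1} I.C. Gohberg, M.G. Krein, {\em Introduction to the Theory of Linear Nonselfadjoint Operators}, American Mathematical Society, 1969.

\bibitem{GK2} I.C. Gohberg, M.G. Krein, {\em Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, 1970.

\bibitem{HJ} A. Haraux, S. Jaffard, Pointwise and spectral control of plate vibrations, {\em Rev. Mat. Iberoamericana} 7 (1991), 1--24.

\bibitem{KHZ} N. Kontaras, M.F. Heertjes, H.J. Zwart, Continuous compliance compensation of position dependent flexible structures, {\em IFAC-PapersOnLine} 49, no. 13 (2016), 76--81.

\bibitem{Koosis} P. Koosis, {\em The Logarithmic Integral II}, Cambridge University Press, 1992.

\bibitem{Markus} A.S. Markus, {\em Introduction to the Spectral Theory of Polynomial Operator Pencils}, American Mathematical Society, 1988.

\bibitem{Rak} E.A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, {\em Sb. Math.} 187 (1996), 1213--1228.

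\bibitem{SV} Yu. Safarov, D. Vassiliev, {\em The Asymptotic Distribution of Eigenvalues of Partial Differential Operators}, American Mathematical Society, 1997.

\bibitem{SS} N.C. Singer, W.P. Seering, Preshaping command inputs to reduce system vibration, {\em J. Dyn. Syst. Meas. Control} 112 (1990), 76--82.

\bibitem{Sj} J. Sj\"ostrand, Asymptotic distribution of eigenfrequencies for damped wave equations, {\em Publ. Res. Inst. Math. Sci.} 36 (2000), 573--611.

\bibitem{Zhu} X. Zhu, Weil positivity in compact windows: a finite reduction, certified two-sided bounds, and a Landau--Widom decay law, arXiv:2608.24827, 2026.

\bibitem{ZVS} H. Zwart, D.W.M. Veldman, S.F. Sharifi, Time and frequency domain low order, low frequency approximation of mechanical systems, arXiv:2405.00486, 2024.

\end{thebibliography}
\end{document}
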